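# Data Augmentation Can Speed Up Simulated Quantum Annealing Superpolynomially Over All Preset Schedules

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The SQA-DA algorithm of Hu and Wang (2021) implements simulated quantum annealing (SQA) by drawing, once per sweep, a cap on the total Hamming distance between neighboring Trotter slices. It has the same target as Metropolis SQA, and with random-scan local moves its spectral gap is no larger. This article shows that it can nevertheless be almost exponentially faster as an optimizer. We construct planted many-spin cost functions on $d$ spins that random-scan SQA-DA minimizes in polynomial time with probability tending to one. It uses any fixed number $\tau\ge2$ of slices, a constant temperature and a two-level transverse field. Metropolis SQA, simulated annealing and transverse-field quantum annealing all need time $\exp(\Omega(d/\log^8 d))$ on these functions, under every schedule fixed in advance. For an Ising Hamiltonian with polynomially bounded coefficients plus one many-spin term, we obtain the same separation with lower bound $\exp(\Omega(d^{1/3}/\log d))$. The speedup arises because the cap correlates parts of the system that do not interact.

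**KEYWORDS:** Data augmentation; Hamming distance; Lower bound; Simulated quantum annealing; Slice sampling

## 1. Introduction

Annealing methods minimize a cost function by treating it as an energy and gradually removing fluctuations. The fluctuations are thermal in simulated annealing (SA) and come from a transverse field in quantum annealing (QA; Kadowaki and Nishimori 1998). Simulated quantum annealing (SQA) replaces the quantum system by a ring of coupled classical copies, called Trotter slices. Its standard implementation, SQA-PI, updates the slices by the Metropolis rule (Martoňák, Santoro, and Tosatti 2002).

Hu and Wang (2021) observed that the field enters SQA only through the total Hamming distance between neighboring slices. Their SQA-DA algorithm draws a cap on this distance and then updates the slices as classical systems subject to the cap. They established geometric ergodicity at a constant field and convergence under a power-law schedule, as in the theory for SQA-PI (Morita and Nishimori 2008). Their experiments gave bimodal success probabilities for both algorithms. These results do not determine how much the cap can gain in finite time.

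SQA-DA is a hybrid slice sampler (Neal 2003). The comparison theory for such samplers works with Dirichlet forms (Power et al. 2024), and by that measure SQA-DA with local moves gains nothing. Known separations concern other pairs of algorithms: SQA can be exponentially faster than SA (Crosson and Harrow 2016), and path-integral methods can fail where QA succeeds (Hastings 2013). Hard constraints are also the basis of microcanonical Monte Carlo (Creutz 1983), whose benefits at first-order transitions have been studied by Rose and Machta (2019) and Zhou and Liao (2021). We know of no earlier proof that SQA-DA outperforms SQA-PI on any family of instances.

We show that the gain can be as large as possible, up to logarithmic factors in the exponent. On a planted family of many-spin cost functions, random-scan SQA-DA succeeds in polynomial time, while SQA-PI, SA and QA need time $\exp(\Omega(d/\log^8d))$. The lower bound allows any number of slices, global moves, and nonmonotone schedules tailored to the instance. The schedule must be *preset*, meaning that it does not react to the run.

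The instances consist of $m$ pairs of identical, noninteracting components, each with two kinds of ground state. Under a preset schedule the competing methods keep the two members of a pair independent and identically distributed. Hence all pairs disagree with probability at most $2^{-m}$. Our main theorem is that SQA-DA makes all pairs disagree with probability tending to one. Rewarding this event gives the separation. The device of planting an optimum where a product evolution has little mass is due to van Dam, Mosca, and Vazirani (2001).

Section 2 specifies the algorithms, Section 3 gives the construction, and Section 4 states the results. Section 5 discusses their scope. The proofs are in the appendices.

## 2. Quantum Annealing and Its Simulations

### 2.1. Quantum Annealing (QA)

We write spins as bits, so a cost function is a map $H:\{0,1\}^d\to\mathbb R$. A spin is *on* if it equals 1. Quadratic cost functions are Ising Hamiltonians with local fields. QA starts from the uniform superposition and solves

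$$
i\dot\psi(t)=\Big(B(t)H-A(t)\sum_{j=1}^d\sigma_j^x\Big)\psi(t). \tag{1}
$$

We allow arbitrary locally integrable real functions $A$ and $B$. When $|B|\le1$, the running time is at least $\int|B|$.

### 2.2. Simulated Quantum Annealing (SQA)

For slices $\mathbf x=(x^1,\dots,x^\tau)$, with $x^{\tau+1}=x^1$, put

$$
E(\mathbf x)=\sum_{k=1}^\tau H(x^k),\qquad \Lambda(\mathbf x)=\sum_{k=1}^\tau\|x^k-x^{k+1}\|_1 .
$$

At temperature $T$ and field $\Gamma$, the target distribution is

$$
\pi(\mathbf x)\propto e^{-bE(\mathbf x)}\theta^{\Lambda(\mathbf x)},\qquad b=\frac1{\tau T},\quad \theta=\tanh\frac{\Gamma}{\tau T}.
$$

A local move flips one site in one slice, and a global move flips one site in all slices. SQA-PI accepts a move with probability $\min\{1,e^{-b\Delta E}\theta^{\Delta\Lambda}\}$. In the *random scan*, each move is proposed at the points of its own rate-one Poisson process, and a sweep lasts one unit of time.

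Our lower bound applies to a wider class.

**Definition 1.** A *site-wise annealer* starts with the columns $(x_i^1,\dots,x_i^\tau)$ independent and identically distributed over the sites $i$. A visit to a site updates its column by a preset Markov kernel. The kernel depends only on that column and on the energy change caused by flipping the site in each slice. Visits follow one of two rules.

1. Sites are visited at independent Poisson times of a common rate, with a common time-dependent kernel.
2. Sites are visited in passes through $1,\dots,d$, with a common kernel in each pass.

This class contains SQA-PI with any preset $T(t)$ and $\Gamma(t)$, under the random scan or under systematic sweeps with parameters changed between sweeps. In $t$ sweeps, SQA-PI makes at most $(\tau+1)t$ expected visits per site. The class also contains single-spin SA, which is the case $\tau=1$, and cluster updates along the Trotter direction.

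### 2.3. The SQA-DA Algorithm

Each sweep has two steps.

*Step 1.* Set $y=\Lambda(\mathbf x)+\xi$, where $\xi$ is exponential with rate $-\ln\theta$. If $\theta=1$, set $y=\infty$.

*Step 2.* Run one random-scan sweep of local moves. Reject any move that would give $\Lambda\ge y$, and accept any other move with probability $\min\{1,e^{-b\Delta E}\}$.

This is the algorithm in Section 3.1 of Hu and Wang (2021), with the second step carried out by constrained Metropolis updates.

## 3. The Separating Instances

### 3.1. The Construction

For a large integer $m$, let

$$
n=\lceil\ln^2m\rceil,\qquad N=n^2,\qquad w=mn,\qquad g=\lceil3\log_3m\rceil/n,
$$

$$
Z=N^2+5n+1,\qquad \kappa=\frac{Z+7}{n(8n-1)},\qquad U=m^3,\qquad Y=m^8 .
$$

A *clock of length* $\ell>w$ is a register $c$ with an energy $\varphi(c)$ and two $\{0,1\}$-valued functions $\alpha(c)$ and $\omega(c)$ satisfying the following conditions.

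**(K1)** The cube of the register contains an induced path $c^{(0)}=0,c^{(1)},\dots,c^{(2\ell)}$ with $\varphi(c^{(2i)})=\ell-i$ and $\varphi(c^{(2i+1)})=\ell-i+g$. Every flip that leaves the path raises $\varphi$ by at least 1. Moreover, $\varphi>0$ except at $c^{(2\ell)}$.

**(K2)** On the path, $\alpha=1$ exactly at positions $2(\ell-w),\dots,2\ell$, where the clock is called *armed*. On the path, $\omega=1$ only at position $2\ell$, where the clock is called *finished*.

Appendix B gives two such clocks. The *Ising clock* has $2\ell$ spins, quadratic $\varphi$, and linear $\alpha$ and $\omega$. The *compact clock* has $O(\log\ell)$ spins.

A *component* consists of a clock and the following spins.

| Part | Number of spins | Notation |
|---|---|---|
| Sensors | $5n$ | $S$ of them are on |
| Latches | $n$ | $Q$ of them are on |
| Bank | $N^2$ | $P$ of them are on |
| Exit spin | $1$ | $a$ |
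| Trigger | $1$ | $z$ |
| Reset spins | $n^2$ | $r_{i,k}$ for $1\le i,k\le n$ |

Put $r_{i,0}=0$ and $\rho=\sum_i r_{i,n}$, and let $X$ count the non-reset spins of the component that are on. The energy of the component is

$$
F=F^\circ+UQa+U\rho X+Y\sum_{i,k=1}^n(n+1-k)(r_{i,k}-r_{i,k-1})^2, \tag{2}
$$

where

$$
\begin{aligned}
F^\circ={}&\varphi+S\Big(\frac1n+1-\alpha+z\Big)+\kappa Q(2n+1-2S)\\
&+2a(1-2\omega)+Zz(1-2a)+(P-N+Nz)^2 .
\end{aligned}
$$

For $j=1,\dots,m$, *pair* $j$ consists of two identical components with clocks of length $2jw$. The sites of a pair are numbered consecutively, in the same order within both components. Let $H_0$ be the sum of the $2m$ component energies.

**Lemma 1.** For large $m$, the ground states of a component have a finished clock and all reset spins off. They are exactly the following:

* the *exit state*, with $a=z=1$ and $S=Q=P=0$;
* the *latched states*, with $a=z=0$, $S=5n$, $Q=n$ and $P=N$.

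With Ising clocks, $H_0$ is an Ising Hamiltonian on $d=O(m^3\log^2m)$ spins, whose coefficients are rationals with polynomially bounded numerators and common denominator. With compact clocks, $d=O(m\log^8m)$ and $H_0$ is a sum of polynomially bounded terms on $O(\log m)$ spins each.

Let $a_j$ and $a_j'$ be the exit spins of pair $j$, and define

$$
\mathcal W=\{x:a_j\ne a_j'\text{ for every }j\},
$$

$$
V_1=-\prod_{j=1}^m(a_j-a_j')^2,\qquad V_2=4^{-m}\sum_{j=1}^m(a_j+a_j'-1)^2 .
$$

By Lemma 1, the ground states of $H_0+V_1$, and also those of $H_0+V_2$, are the ground states of $H_0$ that lie in $\mathcal W$.

### 3.2. The Role of the Hamming Constraint

During a short initial stage at infinite field, the reset spins clear each component. Every slice then turns on its own random set of $N$ bank spins. The banks therefore store a large Hamming distance.

The field is then made small, and the slices move together one site at a time. In this regime at most about a tenth of the sensors of an armed component are on. Turning on a latch requires more than a fifth.

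The clocks activate the pairs one after another. The first member of a pair to finish turns on its exit spin and trigger, which empties its bank. Since $\Lambda$ falls while $y$ stays fixed for the sweep, the constraint becomes slack everywhere. The slices briefly move independently, and about a quarter of the partner's sensors turn on. The partner then latches, which blocks its exit spin.

## 4. Finite-Time Theory

### 4.1. Constant Transverse Field

We first record a comparison in the manner of Peskun (1973).

**Proposition 1.** Fix any $H$, $\tau\ge2$, $T>0$ and $\theta\in(0,1]$. The spectral gap of one SQA-DA sweep is at most the spectral gap of the generator of random-scan SQA-PI, with or without global moves.

### 4.2. Time-Dependent Transverse Field

The results below hold for either kind of clock.

**Theorem 1.** Fix $\tau\ge2$. Let $H=H_0+V$, where $V$ is any function of the exit spins with $\max V-\min V\le1$. Run SQA-DA as in Section 2.3 from independent uniform slices, with $b=n\ln3$ and

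$$
\theta_t=\begin{cases}1,&t\le 3n+1,\\ m^{-(3\tau+9)/2},&t>3n+1.\end{cases} \tag{3}
$$

With probability tending to one as $m\to\infty$, after $3n+1+m^{6\tau+17}$ sweeps every slice is a ground state of $H_0$ and lies in $\mathcal W$.

**Remark 1.** Theorem 1 includes $V=0$, where the components do not interact. In that case $\pi$ gives each slice probability at most $2^{-m}$ of lying in $\mathcal W$, for every $T$ and $\Gamma$. The same bound holds for QA at every time. Thus, on an Ising model, SQA-DA can produce with high probability an event that is exponentially rare both for its target and for QA.

**Theorem 2.**

(i) On $H_0+V_1$, consider any site-wise annealer with $\tau\ge1$ slices and $L$ expected visits per site. The probability that some slice ever lies in $\mathcal W$ is at most $(4mL+1)\tau2^{-m}$.

(ii) On $H_0+V_2$, consider $t$ sweeps of SQA-PI with $\tau\ge1$ slices and any preset schedule whose temperatures are at least $2^{-m}$. The same probability is at most $(6m(\tau+1)t+1)\tau2^{-m}$.

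(iii) On either cost function, measuring the solution of (1) at time $t$ gives a point of $\mathcal W$ with probability at most $2^{-m}\big(1+\int_0^t|B|\big)^2$.

**Corollary 1.** For every fixed $\tau\ge2$, SQA-DA minimizes $H_0+V_1$ in time polynomial in $d$, with probability tending to one. To succeed with constant probability, every site-wise annealer needs $\tau(L+1)\ge2^{\Omega(m)}$, and QA needs $\int|B|\ge2^{\Omega(m)}$. Here

$$
m=\Omega(d/\log^8d)\ \text{ with compact clocks},\qquad m=\Omega(d^{1/3}/\log d)\ \text{ with Ising clocks}.
$$

With Ising clocks, $H_0+V_2$ is a two-body Ising Hamiltonian. It separates SQA-DA in the same way from QA, and from SQA-PI at temperatures at least $2^{-m}$.

**Remark 2.** Uniform random sampling minimizes any cost function in $O(2^d)$ expected trials. The exponent for compact clocks is therefore optimal up to a factor of $O(\log^8d)$.

**Remark 3.** The convergence theory of Hu and Wang (2021, Equation (11)) uses the acceptance probability $\min\{1,e^{-b\Delta E}\}\min\{1,\theta^{\Delta\Lambda}\}$. This amounts to redrawing $y$ before every proposal. With local moves and the random scan, that chain is a site-wise annealer and obeys Theorem 2(i). The speedup thus comes from keeping $y$ fixed for a whole sweep.

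## 5. Conclusion and Discussion

With random-scan local moves, capping the Hamming distance cannot improve the spectral gap of SQA. It can still reduce the time needed to reach a ground state from nearly exponential to polynomial, because distance released in one component becomes available to all the others. This effect should be kept in mind when SQA-DA is used as a model of a quantum annealer.

The examples are worst-case constructions, and the polynomial running time has high degree. The planted term rewards a correlation that SQA-DA creates on its own; it does not guide the search. We make no claim about typical instances, feedback schedules or systematic-scan SQA-DA. The purely two-body example needs exponentially small couplings, and we leave open whether two-body couplings of polynomial precision suffice.

## Appendix A. Proof of Proposition 1

Let $\mathcal L_y$ be the generator of Step 2. It is reversible for the conditional law of $\mathbf x$ given $y$ under the stationary joint distribution. Since $1-e^{-u}\le u$, the Dirichlet form of a sweep satisfies

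$$
\mathbb E_y\langle f,(I-e^{\mathcal L_y})f\rangle_y\le\mathbb E_y\langle f,-\mathcal L_yf\rangle_y .
$$

Given $\mathbf x$, the cap permits a move with probability $\min\{1,\theta^{\Delta\Lambda}\}$. The right side therefore equals

$$
\frac12\sum_{\mathbf x\sim\mathbf x'}\pi(\mathbf x)\min\{1,e^{-b\Delta E}\}\min\{1,\theta^{\Delta\Lambda}\}\,(f(\mathbf x')-f(\mathbf x))^2,
$$

summed over local moves. The product of the two minima is at most the SQA-PI acceptance probability, and global moves add nonnegative terms to the Dirichlet form of SQA-PI. The variational formula for the gap gives the result. □

## Appendix B. The Clocks and Proof of Lemma 1

We take $m$ large enough that $g<1/2$ and $\kappa\ge2$.

*Ising clock.* Let $\delta_i=g$ for odd $i$ and $\delta_i=-1-g$ for even $i$. Set

$$
\varphi(c)=\ell+\sum_{i=1}^{2\ell}\delta_ic_i+3\sum_{i=2}^{2\ell}c_i(1-c_{i-1}),\qquad \alpha=c_{2(\ell-w)},\qquad\omega=c_{2\ell},
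$$

with path $c^{(k)}=1^k0^{2\ell-k}$. A flip leaving the path creates one pattern $01$ and costs at least $2-g$.

For positivity, write $\varphi=-\sum_{i:c_i=0}\delta_i+3\,\#\{01\text{ patterns}\}$. A maximal run of zeros contributes at least $3-g$ if a one follows it, and at least 1 if it ends at site $2\ell$. Hence (K1) and (K2) hold.

*Compact clock.* We use the long-path recursion of Horn, Goldberg, and Deb (1994). Given an induced path starting at zero, traverse it with suffix $00$, visit its last vertex with suffix $01$, and traverse it backward with suffix $11$. The result is an induced path more than twice as long. Thus $O(\log\ell)$ spins carry an induced path with $2\ell$ edges. Define $\varphi,\alpha,\omega$ on it by (K1) and (K2). Elsewhere set $\varphi=\ell+2$ and $\alpha=\omega=0$.

*Ground states.* Since $\ell\le2m^2n$, the claims about sizes and coefficients follow from (2). For large $m$ we have $d\le m^4$ and $|F^\circ|\le U/3$. The last two terms of (2) are nonnegative, and both vanish exactly when all reset spins are off. There are three cases.

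* If $a=1$ and $Q\ge1$, then $F>0$.
* If $a=1$ and $Q=0$, then $F\ge-Z-2$, with equality exactly in the exit state.
* If $a=0$, then $F\ge S/n+\kappa Q(2n+1-2S)\ge5-\kappa n(8n-1)=-Z-2$, with equality exactly in the latched states.

This proves the lemma. □

## Appendix C. Proof of Theorem 1

Constants may depend on $\tau$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is smaller than every power of $1/m$. A bound $e^{-\Omega(n)}$ suffices, and we take unions of polynomially many such failures without comment.

### C.1. Costs of Flips

A flip that raises the energy of its slice by $\Delta>0$ passes the Metropolis test with probability $3^{-n\Delta}$. Call it *forbidden* if $\Delta\ge1$. The expected number of proposals is polynomial, so w.o.p. no forbidden flip is accepted. We may therefore reject all of them.

When the reset spins are off, (2) gives the following costs for turning a spin on. The reverse flip has the opposite cost.

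$$
\begin{array}{ll}
\text{sensor:}&1/n+1-\alpha+z-2\kappa Q,\\
\text{latch:}&\kappa(2n+1-2S)+Ua,\\
\text{bank spin:}&2(P-N+Nz)+1,\\
\text{exit spin:}&2(1-2\omega)-2Zz+UQ+\eta,\quad|\eta|\le1,\\
\text{trigger:}&Z(1-2a)+S+2NP-N^2 .
\end{array} \tag{4}
$$

Here $\eta$ is the change in $V$. If $P\le N$, the cost for the trigger is at least 1 when $a=0$ and at most $-1$ when $a=1$.

In all states that occur after the reset, $S>0$ implies $\alpha=1$, and $a=1$ implies $\omega=1$. By (K1) and (K2), a clock then stays on its path. From an even position it can only move forward, which is accepted with probability

$$
\epsilon=3^{-ng}\in[m^{-3}/3,\;m^{-3}].
$$

From an odd position, both moves along the path lower the energy.

### C.2. The Initial Stage

Put $t_0=3n+1$. Up to time $t_0$, the slices are independent Metropolis chains.

**Lemma 2.** With probability $1-o(1)$, at time $t_0$ every component has $P=N$ and all other spins off in every slice. Moreover, any two slices share fewer than $n$ on-spins in each bank.

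*Proof.* Since $Y\ge Ud+1$, each proposal at $r_{i,k}$ sets it equal to $r_{i,k-1}$. Tracing these copies backward shows that $r_{i,n}(t)$ is an initial uniform bit unless a Poisson variable of mean $t$ is at least $n$. For $t\le n/4$, it therefore equals 1 with probability at least $1/3$, independently over $i$.

Hence $\Pr(\rho(t)\le1)=e^{-\Omega(n)}$. The jump of $\rho$ from 1 to 0 has rate at most 1, so w.o.p. $\rho\ge1$ throughout $[0,n/4]$.

While $\rho\ge1$, turning on a non-reset spin costs at least $U/3-1$. Every such spin receives a proposal by time $n/4$ w.o.p., so all of them are off at that time. From then until $t_0$, the probability that any clock moves is at most $2m\tau\epsilon t_0=o(1)$. If none does, (4) shows that only bank and reset spins move and that $P\le N$.

A reset chain is cleared by $n$ successive proposals along it, so w.o.p. all reset spins are off by time $3n$. They stay off. Thereafter $P$ increases at rate at least $N^2-N$ until it reaches $N$, which happens by time $t_0$ w.o.p.

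By symmetry, the set of on-spins of a bank is uniform given its size. Two independent uniform $N$-subsets of $N^2$ sites share at least $n$ sites with probability at most $\binom NnN^{-n}\le1/n!$. □

### C.3. Calm Periods

For the rest of the proof $\theta^2=m^{-3\tau-9}$. Let $D=\Lambda/2$, an integer that changes by at most 1 in a flip. Step 1 imposes the constraint $D\le C$, where $C$ is the current value of $D$ plus an independent variable $G$ with

$$
\Pr(G\ge k)=\theta^{2k},\qquad k=0,1,\dots.
$$

Call the constraint *slack* when $D<C$. A slack constraint blocks no flip, and a flip that does not raise $D$ is never blocked. Call a configuration *tied* if all slices agree outside the banks.

We divide time after $t_0$ into alternating periods. A *calm period* starts at a sweep boundary in a tied configuration and ends when a new trigger turns on in some slice. A *burst* then lasts until the first sweep boundary at which that pair is *settled*. This means that, in all slices, one member is in the exit state and the other has $a=z=0$, $S=5n$, $Q=n$ and $P=N$.

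We first analyze the process under two restrictions.

**(R1)** In a calm period, $C$ is replaced by $\min\{C,D_*+1\}$, where $D_*$ is the value of $D$ at the start of the period.

**(R2)** Clocks do not move during bursts.

Section C.5 shows that, with probability $1-o(1)$, neither restriction takes effect. We stop the restricted process if any of the high-probability events below fails.

In a calm period every bank has $(z,P)=(0,N)$ in all slices or $(z,P)=(1,0)$ in all slices, so the banks are frozen. By (R1), the configuration is tied whenever the constraint is slack. If it is tied and the constraint is not slack, nothing moves.

A flip from a tied configuration creates an arc of flipped slices at one site and uses up the slack. Until that arc vanishes or covers the ring, the only possible flips are those that lengthen or shorten it.

Since $H$ depends on a bank only through $P$, the flip has the same acceptance probability $p$ in all slices. Let $p'$ be that of its reverse, so that $\max\{p,p'\}=1$. An arc of length $k$ grows at rate $\nu_kp$ and shrinks at rate $\nu_{k-1}p'$, where $\nu_0=\nu_{\tau-1}=1$ and $\nu_k=2$ otherwise. Its expected duration is $O(1)$.

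Define *calm time* as the time accumulated in calm periods while the constraint is slack. By the gambler's ruin formula, in calm time a site flips in all slices at rate

$$
R(p,p')=\frac{\tau p}{\sum_{k=0}^{\tau-1}\nu_k^{-1}(p'/p)^k},
$$

with $R(0,1)=0$. Since $\nu_k=\nu_{\tau-1-k}$,

$$
1\le R(1,p)\le\tau,\qquad R(1,0)=\tau,\qquad R(p,1)=p^\tau R(1,p). \tag{5}
$$

The rates of a clock depend only on its own position. In calm time the clocks are therefore independent Markov chains, which we may generate in advance.

A clock leaves an even position at a rate in $[\epsilon^\tau,\tau\epsilon^\tau]$, unless it is finished. From an odd position it advances at rate $\tau$ and retreats at a rate in $[1,\tau]$. Let $\mu\asymp\epsilon^{-\tau}$ be the mean calm time needed to advance two positions.

**Lemma 3.** With probability $1-o(1)$, the following statements hold in calm time.

(i) Each clock of pair $j$ becomes armed within $\mu w/4$ of $(2j-1)\mu w$ and finishes within $\mu w/4$ of $2j\mu w$.

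(ii) If a clock finishes at time $\zeta$, every other clock stays at a single even position throughout $[\zeta,\zeta+2n]$.

*Proof.* The times needed for successive advances by two positions are independent and identically distributed. Each is a sum of a geometric number of attempts with success probability at least $1/2$. After division by $\mu$, they have uniformly exponential tails.

For a sum of $k$ such variables, Bernstein's inequality bounds the probability of a deviation $u$ from the mean by $2\exp(-\Omega(\min\{u^2/k,u\}))$. Taking $u=w/4$ and $k\le2mw$ gives $e^{-\Omega(n)}$, which proves (i).

At a fixed time, a clock is at an odd position with probability at most $\tau\epsilon^\tau$. It leaves an even position during the next $2n$ units with probability at most $2n\tau\epsilon^\tau$. By independence, (ii) fails with probability $O(m^2n\epsilon^\tau)=o(1)$. □

Call the member of a pair whose clock finishes first its *leader*, and the other member its *follower*. We prove the following statement by induction on $j=1,\dots,m+1$.

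**($I_j$)** At the start of the $j$th calm period, the configuration is tied and pairs $1,\dots,j-1$ are settled. All other components are unarmed, have $S=Q=a=z=0$, and have the same banks as at time $t_0$.

Lemma 2 gives $(I_1)$. Assume $(I_j)$ with $j\le m$. By (4), only clocks can move in settled pairs and in unarmed components.

Once a member of pair $j$ is armed, its sensors are independent two-state chains in calm time, started from zero, for as long as $Q=z=0$. By (5), each is on with probability at most $1/(1+3^\tau)\le1/10$. Chernoff's bound gives $\Pr(S\ge n)\le e^{-n/6}$ at each fixed time. The jump rates and the relevant calm time are polynomially bounded, so w.o.p. $S$ never jumps from $n$ to $n+1$. Turning on a latch thus remains forbidden.

When the leader finishes, its exit spin and then its trigger turn on, each at rate $\tau$. W.o.p. the calm period ends within a further $2n$ units of calm time. By Lemma 3, at that moment all clocks are at even positions, the follower is armed but unfinished, and all later pairs are unarmed.

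### C.4. Bursts

**Lemma 4.** W.o.p. the $j$th burst settles pair $j$, and the constraint is slack for at most $2n+5$ units of time during that burst.

*Proof.* Let $t_*$ be the real time at which the leader's trigger first turns on, and condition on the past. By (4) and (R2), only the following spins can move:

* the leader's trigger, which can only turn on;
* the leader's bank spins, which can only turn off;
* the leader's sensors, and the follower's sensors and latches.

*The constraint becomes slack.* A bank site that is on in exactly one slice lowers $D$ by 1 when it turns off. Let $\mathcal S$ be the set of all other sites that can move. By Lemma 2, $|\mathcal S|=O(n)$.

In the triggered slice, at least $N-\tau n$ bank spins are on in that slice alone. Each turns off at its next proposal, because the flip lowers both the energy and $D$.

Consider the intervals of length $n^{-1/2}$ that begin at $t_*$ or at a sweep boundary in $(t_*,t_*+4]$. There are at most five, and we call them *exceptional*. In each of them, the number of these bank spins that turn off is binomial with mean $\Omega(n^{3/2})$. W.o.p. it exceeds $\tau|\mathcal S|$.

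The sites in $\mathcal S$ contribute at most $\tau|\mathcal S|$ to $D$, and the cap is constant during a sweep. Hence the constraint is slack at every time in $[t_*,t_*+4]$ outside the exceptional intervals.

*The follower latches.* Fix a slice. Couple each sensor of the follower to a free two-state chain with the same value at $t_*$, the same proposals and the same acceptance variables. The free chain turns on at rate $1/3$ and off at rate 1.

At every time in $J=[t_*+3,t_*+4]$, each free chain is on with probability at least

$$
\tfrac14(1-e^{-4})>0.245 .
$$

The number of free chains that are on thus has mean at least $1.225n$, and it jumps at rate at most $5n$. Chernoff's bound and a count of downcrossings show that w.o.p. it exceeds $1.2n$ throughout $J$.

Until a latch turns on in this slice, a sensor can differ from its free chain only if it received a proposal in an exceptional interval. The number of such proposals is Poisson with mean at most $25\sqrt n$, and is below $0.1n$ w.o.p. So $S>n$ during $J$, unless a latch is already on.

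W.o.p. some latch receives a proposal at a nonexceptional time in $J$. By (4), the follower therefore has $Q\ge1$ in every slice by time $t_*+4$. A first latch can turn on only when $S\ge n+1$. After that, (4) shows that the sensors and latches of that slice can only turn on.

*The pair settles.* In any $n$ further units of slack time, w.o.p. every site receives a proposal in every slice. After one such stretch, the follower has $S=5n$ and $Q=n$ in all slices, and the leader has $z=1$ in all slices. After a second stretch, the leader also has $S=P=0$ in all slices. At most one more unit of time passes before the next sweep boundary. □

The configuration is now tied, and the other pairs have not moved. This proves $(I_{j+1})$.

In the final calm period the last follower's clock finishes. We call this moment *completion*. By Lemma 1, every slice is then a ground state of $H_0$ in $\mathcal W$. All flips are forbidden, so the configuration stays fixed.

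### C.5. Removing the Restrictions

On the events above, the total slack time between $t_0$ and completion is at most

$$
(2m+\tfrac14)\mu w+m(2n+5)<\sigma:=m^{3\tau+3}. \tag{6}
$$

The second stage has $t_1=m^{6\tau+17}=m^5\sigma/\theta^2$ sweeps.

Restriction (R1) takes effect only if $G\ge2$ in some sweep, or if $G\ge1$ at a sweep boundary that falls during an arc. Arcs start only while the constraint is slack, at rate at most $d\tau$. Each contains $O(1)$ sweep boundaries in expectation. Since every $G$ is independent of the past, (R1) takes effect before completion or stopping with probability at most

$$
t_1\theta^4+O(d\sigma\theta^2)=O(1/m).
$$

During bursts all clocks are tied and at even positions. A clock move then raises $D$, so it requires slack, and it is accepted with probability $\epsilon$. By Lemma 4, (R2) takes effect before stopping with probability at most

$$
2m\tau\epsilon\cdot m(2n+5)=o(1).
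$$

Finally, consider the unrestricted process. Independently in each sweep, with probability $\theta^2/e$ we have $G\ge1$ and no proposal during the first $1/(d\tau)$ units of time. Each such sweep contributes at least $1/(d\tau)$ of slack time. By Chernoff's bound, w.o.p. the $t_1$ sweeps contain slack time at least $m^5\sigma/(2ed\tau)>\sigma$.

Together with (6), this shows that completion occurs within the run with probability $1-o(1)$. □

## Appendix D. Proofs of Theorem 2 and Corollary 1

*Part (i).* Run the annealer on $H_0$ as a reference process. Its components evolve independently. Under Poisson visits, the two members of each pair have the same law at every time. Under passes, when a site of pair $j$ is visited, the members of every other pair have received identical sequences of kernels, so they have the same law.

Two independent, identically distributed bits differ with probability at most $1/2$. Call a visit to an exit spin of pair $j$ *bad* if, in some slice, the exit spins differ in each of the other $m-1$ pairs. The expected number of bad visits is at most $2mL\tau2^{-(m-1)}$. Initially, some slice lies in $\mathcal W$ with probability at most $\tau2^{-m}$.

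Suppose there is no bad visit and no slice starts in $\mathcal W$. Then no slice of the reference process ever enters $\mathcal W$. Moreover, $V_1$ changes none of the flip energies at any visit, so the process on $H_0+V_1$ can be coupled to agree with the reference process throughout. This proves (i).

*Part (ii).* Use the same reference process, with $L=(\tau+1)t$. The term $V_2$ affects only proposals at exit spins, and it changes $b\Delta E$ by at most $\tau b4^{-m}\le2^{-m}$. The map $u\mapsto\min\{1,e^{-u}\}$ is 1-Lipschitz, so the coupling fails with probability at most $2mL2^{-m}$. Adding the bound for the reference process proves (ii).

*Part (iii).* We use the hybrid argument of Bennett et al. (1997). Let $\psi_0$ solve (1) with cost $H_0$, and let $\Pi$ be the projection onto $\mathcal W$. At every time, $\psi_0$ is a tensor product over components, with equal factors within each pair. Hence $\|\Pi\psi_0\|\le2^{-m/2}$.

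We have $V_1=-\Pi$ and $\|V_2\|\le m4^{-m}$. In both cases $\|V_i\psi_0\|\le2^{-m/2}$. Duhamel's formula gives

$$
\|\Pi\psi(t)\|\le\|\Pi\psi_0(t)\|+\int_0^t|B(s)|\,\|V_i\psi_0(s)\|\,ds\le2^{-m/2}\Big(1+\int_0^t|B|\Big),
$$

which proves (iii).

*Corollary 1.* Both $V_1$ and $V_2$ satisfy the hypothesis of Theorem 1, which gives the upper bounds. All ground states lie in $\mathcal W$, so Theorem 2 gives the lower bounds. Lemma 1 relates $m$ to $d$. □
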